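\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newcommand{\T}{\mathsf T}
\newcommand{\RR}{\mathbb R}
\newcommand{\M}{\mathsf M}
\newcommand{\N}{\mathsf N}
\newcommand{\E}{\mathsf E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Short Proofs of Convergence Properties]{Short Proofs of the Convergence
Properties of State-Feedback Adaptive Control with a Gradient Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Single-input, state-feedback model reference adaptive control with a gradient
update is known to be uniformly asymptotically stable in the large when the
command is bounded and piecewise continuous and the reference state is bounded
and persistently exciting. Jenkins, Annaswamy, Lavretsky and Gibson showed that
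these conditions do not give exponential stability in the large, by building an
invariant region for a scalar example. Both statements are given short,
self-contained proofs. The first follows from one integration by parts. The
second follows from completing one square in the update law, which rules out
exponential stability in the large in every dimension and for every piecewise
continuous command. For scalar plants with a nonzero constant command, the same
square handles closed-loop reference models, and a single argument yields an
unbounded invariant region of bounded velocity for both open-loop and
closed-loop reference models.
\end{abstract}

\maketitle

\section{Introduction}

The parameter error of an adaptive controller need not tend to zero unless the
system is excited. Morgan and Narendra \cite{MN} and Anderson \cite{And} found
conditions on the regressor under which the error equations, regarded as a
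linear time-varying system, are exponentially stable. Boyd and Sastry \cite{BS}
and Narendra and Annaswamy \cite{NA}, among others, placed the conditions on the
reference signals, which the designer can choose.

The regressor, however, is the plant state, so the error equations are nonlinear
and their decay rate may depend on the initial condition. Jenkins, Annaswamy,
Lavretsky and Gibson \cite{JALG} showed that this dependence cannot be removed.
Their main result has two halves. With a bounded piecewise continuous command
and a bounded, persistently exciting reference state, the origin is
\emph{uniformly asymptotically stable in the large} \cite[Theorem~4]{JALG}, yet
it need not be \emph{exponentially stable in the large}
\cite[Theorem~5]{JALG}. Theorems~\ref{thm:es} and~\ref{thm:esl} below contain
these two statements.

The larger simplification is in the second half. The proof in \cite{JALG} takes
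a scalar plant with a constant command, assembles an unbounded set from three
regions, checks the flow along their boundaries, and bounds the velocity inside.
Nouwens, Annaswamy and Lavretsky \cite{NAL} study such regions for linear plants
with accessible states. We show that no region is needed. One linear combination
of the parameter errors has a derivative that is a concave quadratic in the
tracking error, and so is bounded above over the \emph{whole} state space. The
scalar form of this bound is recorded inside two of the three regions in
\cite[proof of Theorem~7(i)]{JALG}. The observation added here is that one side
of it holds everywhere, in every dimension, and that one side is enough.

For the first half, \cite{JALG} transfers excitation from the reference state to
the plant state as in \cite{BS}, and then invokes a theorem of Morgan and
Narendra. Direct proofs through strict Lyapunov functions are given by Mazenc,
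de Queiroz and Malisoff \cite{MQM}, by Lor\'ia, Panteley and Maghenem
\cite{LPM}, and by Rueda-Escobedo and Moreno \cite{RM}. Our proof combines two
known devices. One is an auxiliary vector made of a Gramian times the parameter
error and a regressor times the tracking error; a filtered version of it enters
the Lyapunov functions of Marino, Tomei and their coauthors \cite{MST,MTV}. The
other is the passage from $\mathcal L_2$ bounds to exponential decay, as used in
\cite{PLT,LP}. With a finite-window Gramian of the reference state, the
auxiliary vector obeys a linear identity that can simply be integrated. No
excitation has to be transferred, no second Lyapunov function has to be built,
and there are no cross terms to dominate by a choice of weights.

In \cite{JALG} the usual Open-loop Reference Model (ORM) is also compared with
the Closed-loop Reference Model (CRM) of \cite{GAL}, for scalar plants and
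constant commands. We treat that setting too, including its region of slow
convergence, although the two main proofs do not use it. Section~2 fixes the
definitions, Section~3 proves the first half, Section~4 proves the second half
and then turns to the scalar systems, and Section~5 concludes.

\section{Stability Definitions}

Let $z(t)$, $t\ge t_0\ge0$, solve $\dot z=f(z,t)$ with $z(t_0)=z_0$, where
$f(0,t)=0$. We use Euclidean norms and the terminology of \cite{JALG}. None of
the constants below may depend on $t_0$.

\begin{defn}[Stability]
The origin is
\begin{enumerate}
\item[\textnormal{(i)}] \emph{Uniformly Asymptotically Stable in the Large}
\textnormal{(UASL)} if it is uniformly stable and, for every $\rho>0$, the
solutions with $\norm{z_0}\le\rho$ are bounded and tend to zero as
$t-t_0\to\infty$, both uniformly in $z_0$ and $t_0$;
\item[\textnormal{(ii)}] \emph{Exponentially Stable} \textnormal{(ES)} if to
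every $\rho>0$ there correspond $\kappa,\nu>0$ with
\begin{equation}\label{eq:exp}
\norm{z(t)}\le\kappa\norm{z_0}\exp(-\nu(t-t_0))
\qquad\text{whenever }\norm{z_0}\le\rho,\ t\ge t_0;
\end{equation}
\item[\textnormal{(iii)}] \emph{Exponentially Stable in the Large}
\textnormal{(ESL)} if one pair $\kappa,\nu$ serves for all $\rho$.
\end{enumerate}
\end{defn}

It is immediate that ESL implies ES and that ES implies UASL.

\begin{defn}[Persistent Excitation]
A signal $y:[0,\infty)\to\RR^n$ is \emph{persistently exciting}
\textnormal{(PE)}, with constants $\alpha,T>0$, if
$\int_t^{t+T}y(\tau)y^\T(\tau)\,d\tau\succeq\alpha I$ for every $t\ge0$.
\end{defn}

\section{Asymptotic and Exponential Stability with a PE Reference State}

Let $A\in\RR^{n\times n}$ be Hurwitz, let $B\in\RR^n$ be nonzero, and let the
scalar command $r$ be piecewise continuous. The plant, which has an unknown
parameter $\theta\in\RR^n$, and the reference model are
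\[
\dot x=Ax-B\theta^\T x+Bu,\qquad \dot x_m=Ax_m+Br.
\]
Given $Q=Q^\T\succ0$, let $P=P^\T\succ0$ solve $A^\T P+PA=-Q$, and put $C=PB$
and $e=x-x_m$. The controller is $u=\hat\theta^\T x+r$, with the gradient update
$\dot{\hat\theta}=-xC^\T e$. In terms of $\phi=\hat\theta-\theta$, the error
$z=[e^\T,\phi^\T]^\T$ satisfies
\begin{equation}\label{eq:sys}
\dot e=Ae+Bx^\T\phi,\qquad \dot\phi=-xC^\T e,\qquad x=x_m+e.
\end{equation}

The function $V=e^\T Pe+\phi^\T\phi$ has derivative $\dot V=-e^\T Qe$. Hence
$V$ is nonincreasing, solutions exist for all $t\ge t_0$, and with $V_0=V(t_0)$,
\begin{equation}\label{eq:energy}
\sup_{t\ge t_0}\norm{z(t)}\le c_0\sqrt{V_0},\qquad
\norm{e}_{\mathcal L_2}\le c_0\sqrt{V_0}.
\end{equation}
Here $\mathcal L_2=\mathcal L_2[t_0,\infty)$, and $c_0$ depends only on $P$ and
$Q$.

\begin{thm}\label{thm:es}
Let $r$ be piecewise continuous and bounded, and let $x_m$ be bounded and PE
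with constants $\alpha,T$. There is a $K>0$, depending only on $A,B,Q,\alpha,T$
and the bounds on $r$ and $x_m$, such that every solution of \eqref{eq:sys}
satisfies
\begin{equation}\label{eq:rate}
V(t)\le 2^{\,1-(t-t_0)/h}\,V_0\quad\text{for }t\ge t_0,
\qquad\text{where } h=2K(1+V_0).
\end{equation}
In particular, the origin is ES and UASL.
\end{thm}

\begin{proof}
Below, $c$ denotes constants with the same dependence as $K$. Let
$D=B/\norm B^2$. The first equation in \eqref{eq:sys} gives
\[
D^\T\dot e=(D^\T A+\phi^\T)e+x_m^\T\phi.
\]
Fix $t\ge t_0$, and for $\tau\in[t,t+T]$ set
$G(\tau)=\int_\tau^{t+T}x_m(s)x_m^\T(s)\,ds$. When $G\phi+x_mD^\T e$ is
differentiated, the terms $\mp x_mx_m^\T\phi$ cancel. Away from the jumps of $r$
this leaves
\begin{equation}\label{eq:id}
\frac{d}{d\tau}\bigl(G\phi+x_mD^\T e\bigr)
=\bigl(\dot x_mD^\T+x_mD^\T A+x_m\phi^\T-GxC^\T\bigr)\,e.
\end{equation}
The quantities $x_m$, $\dot x_m=Ax_m+Br$ and $G$ have norm at most $c$. By
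\eqref{eq:energy}, the matrix on the right therefore has norm at most
$c(1+\sqrt{V_0})$. Integrate \eqref{eq:id} over $[t,t+T]$. Since $G(t+T)=0$ and
$G(t)\succeq\alpha I$,
\[
\alpha\norm{\phi(t)}\le c\bigl(1+\sqrt{V_0}\bigr)
\Bigl(\norm{e(t)}+\norm{e(t+T)}+\int_0^T\norm{e(t+s)}\,ds\Bigr).
\]
Now take $\mathcal L_2$ norms in $t$. Advancing the argument of $e$ does not
increase its $\mathcal L_2$ norm, so Minkowski's inequality gives
$\norm\phi_{\mathcal L_2}\le c(1+\sqrt{V_0})\norm e_{\mathcal L_2}$. Together
with \eqref{eq:energy} and the monotonicity of $V$, this yields
\[
(t-t_0)V(t)\le\int_{t_0}^\infty V(\tau)\,d\tau\le K(1+V_0)V_0.
\]
Any $s\ge t_0$ may serve as the initial time, and $V(s)\le V_0$. Thus
$V(s+h)\le V(s)/2$ for all $s\ge t_0$, which gives \eqref{eq:rate}. Finally, $V$
is a positive definite quadratic form in $z$, and $h$ is bounded on
$\norm{z_0}\le\rho$, so \eqref{eq:exp} follows.
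\end{proof}

\section{Failure of Exponential Stability in the Large}

The halving time $h$ in \eqref{eq:rate} grows with the initial error. This
section shows that no exponential estimate can be uniform in that error, first
for the ORM system \eqref{eq:sys} and then for the scalar CRM system.

\subsection{ORM Adaptive Control of Any Order}

\begin{thm}\label{thm:esl}
For every $n\ge1$, every piecewise continuous $r$ and every trajectory $x_m$ of
the reference model, the origin of \eqref{eq:sys} is not ESL. Indeed, for
$\rho>0$ the solution with $e(t_0)=0$ and $\phi(t_0)=-\rho C/\norm C$ has
$\norm{z_0}=\rho$ and
\begin{equation}\label{eq:lower}
\norm{z(t)}\ge\rho-\frac{\norm C}{4}\int_{t_0}^t\norm{x_m(\tau)}^2\,d\tau .
\end{equation}
\end{thm}

\begin{proof}
Multiply the update law by $C^\T$ and complete the square:
\begin{equation}\label{eq:square}
C^\T\dot\phi=-(C^\T x_m+C^\T e)\,C^\T e
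=\tfrac14(C^\T x_m)^2-\bigl(C^\T e+\tfrac12C^\T x_m\bigr)^2
\le\tfrac14\norm C^2\norm{x_m}^2.
\end{equation}
Since $\norm z\ge-C^\T\phi/\norm C$, integration gives \eqref{eq:lower}. Suppose
the origin were ESL. Combine \eqref{eq:lower} with \eqref{eq:exp}, divide by
$\rho$, and let $\rho\to\infty$ with $t$ fixed. The result is
$1\le\kappa\exp(-\nu(t-t_0))$, which is false for large $t$.
\end{proof}

The hypotheses of Theorem~\ref{thm:es} can be met, for instance by $n=1$,
$A=-1$, $B=1$ and $r\equiv x_m\equiv1$. They are therefore not sufficient for
ESL, which is \cite[Theorem~5]{JALG}. This completes the proof of the main
result, in a stronger form: \emph{every} system \eqref{eq:sys} that meets those
hypotheses is UASL and is not ESL.

\subsection{Scalar CRM Adaptive Control}

Take $n=1$, $A=a<0$, $B=b>0$, a constant command $\bar r\ne0$, and the update
$\dot{\hat\theta}=-\gamma xe$ with $\gamma>0$. The reference model is now
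$\dot x_m=ax_m+b\bar r-\ell e$ with $\ell\le0$. Put $\bar x=-b\bar r/a$ and
$\xi=x_m-\bar x$. Reversing the signs of $\bar r$, $x$ and $x_m$ if necessary,
we may assume $\bar x>0$. The error $z=[\xi,e,\phi]^\T$ satisfies
\begin{equation}\label{eq:crm}
\dot\xi=a\xi-\ell e,\qquad \dot e=(a+\ell)e+b\phi x,\qquad
\dot\phi=-\gamma ex,\qquad x=\bar x+\xi+e.
\end{equation}
The CRM system is the case $\ell<0$. The case $\ell=0$, $\xi\equiv0$ is the ORM
system \eqref{eq:sys} with $P=\gamma/b$. In both cases
\begin{equation}\label{eq:W}
W=e^2+\frac b\gamma\phi^2\qquad\text{satisfies}\qquad \dot W=2(a+\ell)e^2\le0.
\end{equation}
Thus $e$ and $\phi$, and then also $\xi$, are bounded, and solutions exist for
all $t\ge t_0$.

\begin{thm}\label{thm:crm}
For $\ell<0$ and constant $\bar r\neq0$, the origin of \eqref{eq:crm} is UASL
and is not ESL.
\end{thm}

\begin{proof}
As in \cite{JALG}, UASL comes from the Barbashin--Krasovskii theorem
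\cite{Hahn}: the origin of a smooth autonomous system is UASL if some smooth,
positive definite, radially unbounded function is nonincreasing along every
solution and constant along no nonzero solution. Take $U=W+(a/\ell)\xi^2$. Using
$2\abs{a\xi e}\le\abs\ell e^2+a^2\xi^2/\abs\ell$, we get
$\dot U\le(2a+\ell)e^2+(a^2/\ell)\xi^2\le0$. If $U$ is constant, then
$e\equiv\xi\equiv0$, and $0=\dot e=b\phi\bar x$ forces $\phi\equiv0$.

To exclude ESL, add to $\phi$ a term that cancels the product $e\xi$, and
complete the same square as in \eqref{eq:square}:
\[
\frac{d}{dt}\Bigl(\phi+\frac{\gamma\xi^2}{2\abs\ell}\Bigr)
=-\gamma e(e+\bar x)+\frac{\gamma a}{\abs\ell}\xi^2\le\frac{\gamma\bar x^2}{4}.
\]
From $z_0=[0,0,-\rho]^\T$ this gives
$\norm{z(t)}\ge-\phi(t)\ge\rho-\gamma\bar x^2(t-t_0)/4$. Letting $\rho\to\infty$
as in Theorem~\ref{thm:esl} finishes the proof.
\end{proof}

\subsection{The Scalar Region of Slow Convergence}

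The regions of \cite{JALG} are no longer needed to exclude ESL, but they
describe the slow transient and are of interest in themselves. They become easy
to handle once the curved boundary is recognized as a level set of the plant
velocity
\[
v=\dot x=(a+b\phi)x-a\bar x.
\]
For $\ell\le0$ define
\begin{gather*}
\N=\{z:\ \xi\le0,\ e<0,\ \phi<0,\ x>0,\ v>a\bar x\},\qquad
\E=\{z:\ W<\bar x^2\},\\
\M=(\N\cup\E)\cap\{z:\ \abs\xi\le\ell\bar x/a\}.
\end{gather*}
The set $\M$ is unbounded, since for each $\phi<0$ it contains the points with
$\xi=0$ and $x>0$ small enough.

\begin{thm}\label{thm:region}
For the system \eqref{eq:crm} with $\ell\le0$ and $\bar x>0$, put $m=2+\ell/a$.
\begin{enumerate}
\item[\textnormal{(i)}] On $\M$ we have $\abs e<\bar x$ and
$\norm{\dot z}\le d$, where
\[
d^2=\bigl(\abs{a+\ell}\bar x+m\sqrt{b\gamma}\,\bar x^2\bigr)^2
+(m\gamma\bar x^2)^2+(2\ell\bar x)^2.
\]
\item[\textnormal{(ii)}] A solution that starts in $\M$ stays in $\M$.
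\item[\textnormal{(iii)}] If $z_0\in\M$, $t_1\ge t_0$ and
$\norm{z(t_1)}\le\sigma\norm{z_0}$, then
$t_1-t_0\ge(1-\sigma)\norm{z_0}/d$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of {\normalfont(i)}]
On $\N$ we have $0>e=x-\bar x-\xi>-\bar x$. Hence $\abs e<\bar x$ and
$\abs x\le m\bar x$ on all of $\M$, and so $\abs{\dot\phi}\le m\gamma\bar x^2$
and $\abs{\dot\xi}\le2\abs\ell\bar x$. On $\M\cap\E$, the inequality
$b\abs\phi<\sqrt{b\gamma}\,\bar x$ gives
$\abs{\dot e}\le\abs{a+\ell}\bar x+m\sqrt{b\gamma}\,\bar x^2$. On $\M\cap\N$,
\[
(a+\ell)\bar x<v-a\xi+\ell e=\dot e<(a+\ell)e<\abs{a+\ell}\bar x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of {\normalfont(ii)}]
By \eqref{eq:W}, no solution leaves $\E$. Consider a solution that starts in
$\N$. As long as $e\le0$ we have $\dot\xi\le a\xi$, so $\xi\le0$ persists. The
solution thus stays in $\N$ until the first time $t_*$, if there is one, at
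which one of the four strict inequalities becomes an equality.

At $t_*$, the equality $x=0$ would give $\dot x=-a\bar x>0$, which is impossible
because $x$ was positive before. Hence $x>0$ and $-\bar x<e\le0$ at $t_*$. If
$\phi(t_*)<0$, the two remaining equalities are excluded in the same way:
\begin{align*}
e=0&\quad\text{gives}\quad\dot e=b\phi x<0,\\
v=a\bar x&\quad\text{gives}\quad\dot v=(a+b\phi)a\bar x-b\gamma ex^2>0.
\end{align*}
Therefore $\phi(t_*)=0$, and $z(t_*)\in\E$. So no solution leaves $\N\cup\E$.
Since $\abs e<\bar x$ there, variation of constants in $\dot\xi=a\xi-\ell e$
shows that $\abs\xi\le\ell\bar x/a$ persists as well.
\end{proof}

\begin{proof}[Proof of {\normalfont(iii)}]
By (i) and (ii), $(1-\sigma)\norm{z_0}\le\norm{z(t_1)-z_0}\le d\,(t_1-t_0)$.
\end{proof}

\begin{rem}
For $\ell=0$ the set $\M$ lies in the plane $\xi=0$. There, for $\phi<0$, the
condition $v>a\bar x$ reads $e<\bar x(a-b\phi)/(a+b\phi)$, so $\M\cap\N$ is the
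set $\M_1\cup\M_2$ of \cite[Section~4.1]{JALG}. When $b=1$,
Theorem~\ref{thm:region} gives \cite[Theorem~7]{JALG} with the same set and the
same constant. When $b\ne1$, the weight $1/\gamma$ printed in the arXiv version
has to be replaced by $b/\gamma$ for the cross terms in \eqref{eq:W} to cancel,
and the ellipse and the constant change accordingly.

For $\ell<0$, our set and constant differ from those of
\cite[Theorem~10]{JALG}. Some change is needed when $\ell<a$. The set printed in
the arXiv version lies in $x_m\le2\bar x$ and contains
$(x_m,e,\phi)=(2\bar x,\bar x,0)$, where $\dot x_m=(a-\ell)\bar x>0$.
\end{rem}

\begin{rem}
On $\M$, equation \eqref{eq:W} gives $\dot W\ge-2\abs{a+\ell}\bar x^2$. A
solution in $\M$ therefore needs time at least
$W(t_0)/(4\abs{a+\ell}\bar x^2)$ to halve $W$. This is quadratic in the initial
parameter error, whereas the bound in (iii) is linear. For $\ell=0$ we have
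$V=(\gamma/b)W$, so the linear growth of $h$ with $V_0$ in
Theorem~\ref{thm:es} cannot be improved in general.
\end{rem}

\section{Conclusions}

Two identities account for the behavior of the adaptive system \eqref{eq:sys}.
When the command and the reference state are bounded and the latter is PE,
\eqref{eq:id} bounds the parameter error by the tracking error, and exponential
decay on bounded sets follows. Whether or not there is excitation,
\eqref{eq:square} limits the rate at which $C^\T\phi$ can increase,
independently of the initial condition. No choice of command can therefore make
the system exponentially stable in the large.

\end{document}
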